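# A SHORT PROOF OF THE EXACTNESS OF THE FLETCHER–MÅRTENSSON FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Consider a local minimum of $f(u)$ subject to $g(u)=0$, at which the data are three times differentiable and the constraint gradients are linearly independent. We show that it is an unconstrained local minimum of the Fletcher–Mårtensson generalized Lagrangian whenever the penalty parameter exceeds an explicit constant. The proof uses the implicit function theorem once, followed by Taylor's formula. It does not differentiate the multiplier function, and it assumes no constrained optimality conditions. Mårtensson's theorems on the gradient and the Hessian follow in a few lines, with his constant, for both equality and inequality constraints. As in his report, a positive definite Hessian requires the second-order sufficient condition and, for inequalities, positive active multipliers.

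## TABLE OF CONTENTS

1. Introduction
2. Two facts from calculus
3. Comparison with a feasible point. Equality constraints
4. Inequality constraints
5. Examples and the size of the parameter
6. References

## 1. INTRODUCTION.

Let $u^*\in\mathbb R^n$ be a local minimum of $f(u)$ subject to $m$ equations $g(u)=0$. Suppose that $f$ and $g$ are three times differentiable at $u^*$, and that the Jacobian $g_u(u^*)$ has rank $m$. Fletcher [2] and Mårtensson [1] replaced this problem by the unconstrained minimization of

$$H(u)=f(u)+\mu(u)^Tg(u)+c\,|g(u)|^2,\qquad \mu=-(g_ug_u^T)^{-1}g_uf_u .$$

The main result of [1] (Theorems 3 and 4 there) is that $H_u(u^*)=0$ and $H_{uu}(u^*)\ge0$ for all $c\ge c_0$, where $c_0$ is finite. Under the second-order sufficient condition, $H_{uu}(u^*)>0$ for $c>c_0$. Theorems 7 and 8 of [1] extend this to inequalities.

Earlier arguments are of two kinds. The first computes the Hessian. One takes the multiplier rule and the second-order necessary condition as known, differentiates $\mu$, inserts the result in $H_{uu}$, and splits that matrix into tangential and normal blocks. This is the method of [1]. The shortest version known to us is that of Estrin, Friedlander, Orban and Saunders [3, Theorems 4 and 6], who also show that the constant is the best possible. The same computation is used in [4, Lemma 2.1]. The second kind minimizes $H$ over a compact set, and shows that a strict minimum is preserved for sufficiently large $c$; see Bertsekas [5, Proposition 4.22], restated in [6, Proposition 2.1].

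The proof given here compares function values. For each $u$ near $u^*$ we find a nearby feasible point $\bar u$ with

$$H(u)=f(\bar u)+c\,|g(u)|^2+O(|g(u)|^2),$$

where the last term does not depend on $c$. For large $c$ this gives $H(u)\ge f(\bar u)\ge f(u^*)=H(u^*)$. Thus $u^*$ minimizes $H$ locally, and the signs of the derivatives follow from unconstrained calculus.

This removes every step of the Hessian computation listed above. No work is moved into citations: the multiplier rule and the second-order necessary condition, which are themselves usually proved by the implicit function theorem and Taylor's formula, come out as consequences. The conclusion is also stronger, since a semidefinite Hessian does not imply a minimum.

Section 2 states the two facts from calculus that are used. Section 3 contains the whole proof for equalities, and section 4 deduces the inequality case. Section 5, on which the proof does not depend, shows that $c_0$ cannot be lowered and gives examples.

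Several ingredients have precedents. Returning to the constraints along their normals is the correction step of Rosen [7]. Comparison with a nearby feasible point is the usual argument for nonsmooth exact penalties [8, Proposition 2.4.3]. Christianson [9] constructs a related penalty function geometrically. The closest strategy is that of Xiao, Liu and Toh [10, section 3.2], who compare a different smooth penalty function with its value at a feasible point obtained by iteration. The reduction by squared slack variables is standard [1], [11, section 3.3.2]. The contribution of this paper is the expansion in theorem 1, which we have not seen elsewhere, and the resulting proof.

## 2. TWO FACTS FROM CALCULUS.

Gradients are columns and $|\cdot|$ is the Euclidean norm. For symmetric matrices, $\ge0$ and $>0$ mean positive semidefinite and positive definite. We say "strict" for the minima called "isolated" in [1]. The following results are found in textbooks such as [12].

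**Lemma 1** (Implicit function theorem)

Let $F(u,z)\in\mathbb R^m$, with $z\in\mathbb R^m$, and let $F$ and $F_z$ be continuous near $(u^*,0)$. If $F(u^*,0)=0$ and $F_z(u^*,0)$ is nonsingular, then near $u^*$ there is a continuous function $z(u)$ with $z(u^*)=0$ and $F(u,z(u))=0$.

**Lemma 2** (Taylor's formula)

If a real function $\varphi$ is twice differentiable on an open ball containing $u$ and $u+d$, then

$$\varphi(u+d)=\varphi(u)+\varphi_u(u)^Td+\tfrac12d^T\varphi_{uu}(\xi)d$$

for some $\xi$ between $u$ and $u+d$. If $\varphi$ is twice differentiable only at $u$, the formula holds with $\xi=u$ and an error $o(|d|^2)$ as $d\to0$. In particular, $\varphi_u=0$ and $\varphi_{uu}\ge0$ at an unconstrained local minimum where $\varphi$ is twice differentiable.

## 3. COMPARISON WITH A FEASIBLE POINT. EQUALITY CONSTRAINTS.

Throughout this section we make the assumptions of [1]: $g(u^*)=0$, the matrix $A=g_u(u^*)$ has rank $m$, and $f$ and $g$ are three times differentiable at $u^*$. Their second derivatives then exist near $u^*$ and are continuous at $u^*$, and $\mu$ and $H$ are twice differentiable at $u^*$.

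Put $L(u,\eta)=f(u)+\eta^Tg(u)$ and $R(u)=g_u^T(g_ug_u^T)^{-1}$. Since $g_uR=I$ and $\mu=-R^Tf_u$, every $u$ near $u^*$ satisfies

$$R(u)^TL_u(u,\mu(u))=R^Tf_u+\mu=0. \tag{1}$$

Here $L_u$ and $L_{uu}$ denote derivatives with $\eta$ held fixed. Define

$$\eta^*=\mu(u^*),\qquad W=L_{uu}(u^*,\eta^*),\qquad K=\tfrac12R(u^*)^TWR(u^*),$$

and let $c_0$ be the largest eigenvalue of $K$. The constant in the proof of [1, Theorem 3] is the largest root $\kappa$ of $\det\big(AWA^T-2\kappa(AA^T)^2\big)=0$. It equals our $c_0$, because $AWA^T=2(AA^T)K(AA^T)$.

**Theorem 1**

For each $u$ near $u^*$ there is a point $\bar u$ with $g(\bar u)=0$ such that, as $u\to u^*$, we have $\bar u\to u^*$ and

$$H(u)=f(\bar u)+g(u)^T(cI-K)\,g(u)+o(|g(u)|^2). \tag{2}$$

Proof: The function $F(u,z)=g(u-R(u)z)$ has $F(u^*,0)=0$ and $F_z(u^*,0)=-I$. Lemma 1 therefore gives a feasible point

$$\bar u=u-R(u)z,\qquad z=z(u)\to0\ \text{ as } u\to u^*.$$

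Expanding $g$ about $u$ gives $0=g(\bar u)=g(u)-z+O(|z|^2)$. Hence $|z|\le2|g(u)|$ near $u^*$, and

$$z=g(u)+O(|g(u)|^2). \tag{3}$$

Now fix $u$, and expand the function $x\mapsto L(x,\mu(u))$ from $u$ to $\bar u$. Its value at $\bar u$ is $f(\bar u)$, and the linear term vanishes by (1). So, for some $\xi$ between $u$ and $\bar u$,

$$f(\bar u)=f(u)+\mu(u)^Tg(u)+z^T\Big[\tfrac12R(u)^TL_{uu}(\xi,\mu(u))R(u)\Big]z .$$

The matrix in brackets tends to $K$ as $u\to u^*$. By (3), the last term is $g(u)^TKg(u)+o(|g(u)|^2)$, and (2) follows. ∎

**Theorem 2**

Let $u^*$ be a local minimum of $f$ subject to $g=0$, and let $c>c_0$. Then $u^*$ is an unconstrained local minimum of $H$. It is strict if the constrained minimum is strict.

Proof: By (2), for $u$ sufficiently near $u^*$,

$$H(u)\ \ge\ f(\bar u)+\tfrac12(c-c_0)|g(u)|^2\ \ge\ f(u^*)=H(u^*).$$

If $H(u)=H(u^*)$, then $g(u)=0$, and so $f(u)=H(u)=f(u^*)$. For a strict minimum this forces $u=u^*$. ∎

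The next two theorems contain Theorems 2, 3 and 4 of [1], and the identification of $\mu(u^*)$ in its Theorem 1.

**Theorem 3**

Let $u^*$ be a local minimum of $f$ subject to $g=0$. Then $H_u(u^*)=0$ for every $c$, and $H_{uu}(u^*)\ge0$ for every $c\ge c_0$.

Proof: For $c>c_0$ both claims follow from theorem 2. At $u^*$ the function $|g|^2$ has gradient $0$ and Hessian $2A^TA$. Hence $H_u(u^*)$ does not depend on $c$, and

$$H_{uu}(u^*)=M+2(c-c_0)A^TA, \tag{4}$$

where $M$ is the Hessian for $c=c_0$. Letting $c$ decrease to $c_0$ gives $M\ge0$. ∎

**Theorem 4**

Let $u^*$ be a local minimum of $f$ subject to $g=0$. Then

i) $\eta^*$ is the unique solution of $L_u(u^*,\eta)=0$, and $y^TWy\ge0$ whenever $Ay=0$;

ii) if $y^TWy>0$ for all $y\ne0$ with $Ay=0$, then $H_{uu}(u^*)>0$ for every $c>c_0$.

Proof: Both factors on the right of

$$H(u)-L(u,\eta^*)=\big(\mu(u)-\eta^*+c\,g(u)\big)^Tg(u)$$

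are $O(|u-u^*|)$. Thus $L_u(u^*,\eta^*)=H_u(u^*)=0$, and the solution is unique because $A$ has rank $m$. If $Ay=0$ and $u=u^*+ty$, the second factor is $O(t^2)$ and the product is $O(t^3)$. Hence

$$y^TH_{uu}(u^*)y=y^TWy\qquad\text{when } Ay=0. \tag{5}$$

Theorem 3 now gives i). For ii), let $c>c_0$ and $y\neq0$. Then $y^TH_{uu}(u^*)y$ is positive by (4) if $Ay\ne0$, and by (5) if $Ay=0$. ∎

If a positive threshold is wanted, any positive number above $c_0$ will do. Maximum problems are covered by replacing $(f,c)$ with $(-f,-c)$, which changes $H$ into $-H$.

## 4. INEQUALITY CONSTRAINTS.

Let $u^*$ now be a local minimum of $f$ subject to $g(u)=0$ and $h(u)\le0$. The equations may be absent, as they are in section 4 of [1]. Call $j$ active if $h^j(u^*)=0$. Assume that $f$, $g$ and $h$ are three times differentiable at $u^*$. Assume also that the gradients at $u^*$ of the $g^i$ and of the active $h^j$ are linearly independent; we call these the active gradients.

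Put $w=(u,v)$, and let $G(w)$ have the components $g^i(u)$ and $h^j(u)+v_j^2$. Choose $w^*=(u^*,v^*)$ with $G(w^*)=0$, so that $v_j^*=0$ exactly for the active $j$. Form $\mu$, $H$, $W$ and $c_0$ from $f$ and $G$ as in section 3, and write $L=f+\eta^Tg+\lambda^Th$. The following two theorems contain Theorems 6, 7 and 8 of [1], and the identification of the multipliers in its Theorem 5.

**Theorem 5**

The matrix $G_w(w^*)$ has full row rank, so $H$ is defined near $w^*$. Moreover,

i) $H_w(w^*)=0$ for every $c$, and $H_{ww}(w^*)\ge0$ for $c\ge c_0$;

ii) for $c>c_0$, $w^*$ is a local minimum of $H$, and it is strict if $u^*$ is strict.

Proof: The vector $G_w(w^*)^T(\eta,\lambda)$ consists of $g_u^T\eta+h_u^T\lambda$ and the numbers $2v_j^*\lambda_j$. If it vanishes, then $\lambda_j=0$ for inactive $j$, and linear independence gives $(\eta,\lambda)=0$. This proves the rank statement.

If $G(w)=0$, then $u$ is feasible. Hence $w^*$ is a local minimum of $f$ subject to $G=0$. It is strict if $u^*$ is, since $G(u^*,v)=0$ forces $v_j=\pm v_j^*$, and so $v=v^*$ near $w^*$. Theorems 2 and 3 apply. ∎

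**Theorem 6**

Write $\mu(w^*)=(\eta^*,\lambda^*)$. Then

i) this pair is the unique solution of $L_u(u^*,\eta,\lambda)=0$ with $\lambda_j=0$ for all inactive $j$, and $\lambda^*\ge0$;

ii) if $\lambda_j^*>0$ for all active $j$, and $x^TL_{uu}(u^*,\eta^*,\lambda^*)x>0$ for all $x\neq0$ orthogonal to the active gradients, then $H_{ww}(w^*)>0$ for $c>c_0$.

Proof: The multiplier equation of theorem 4, applied to $G$, reads $L_u=0$ and $v_j^*\lambda_j=0$. This gives the first claim of i). For $y=(x,s)$ we have

$$y^TWy=x^TL_{uu}x+2\sum_{j\text{ active}}\lambda_j^*s_j^2, \tag{6}$$

and $G_w(w^*)y=0$ means

$$g_ux=0,\qquad x^Th^j_u+2v_j^*s_j=0\ \text{ for all } j. \tag{7}$$

Take $x=0$, and let $s$ be the $j$-th unit vector with $j$ active. Then (7) holds, and theorem 4 i) gives $\lambda_j^*\ge0$.

For ii), let $y\ne0$ satisfy (7). Then $x$ is orthogonal to the active gradients, so (6) is positive if $x\ne0$. If $x=0$, then (7) gives $s_j=0$ for inactive $j$. Some active $s_j$ is therefore nonzero, and (6) is again positive. Theorem 4 ii) completes the proof. ∎

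## 5. EXAMPLES AND THE SIZE OF THE PARAMETER.

Return to the setting of section 3 and suppose that $L_u(u^*,\eta^*)=0$. The Hessian formula of [1] and [3] can then be read off from (2). For $u=u^*+ty$ we have $g(u)=tAy+o(t)$. By (3),

$$\bar u=u^*+t\bar y+o(t),\qquad \bar y=y-R(u^*)Ay.$$

Since $f(\bar u)=L(\bar u,\eta^*)=f(u^*)+\tfrac12t^2\bar y^TW\bar y+o(t^2)$, comparing the coefficients of $t^2$ in (2) gives

$$y^TH_{uu}(u^*)y=\bar y^TW\bar y+2(Ay)^T(cI-K)(Ay).$$

Take $y=R(u^*)a$, where $a$ is a unit eigenvector of $K$ for $c_0$. Then $\bar y=0$, and the right side equals $2(c-c_0)$. So for $c<c_0$ the point $u^*$ is not a local minimum of $H$, and the constant cannot be lowered.

The first example of [1] has $f=(u_1-5)^2+(u_2-5)^2$, $g=(u_2-6)^2-4(u_1-3)$ and $u^*=(4,4)$. Here

$$\eta^*=-\tfrac12,\qquad W=\operatorname{diag}(2,1),\qquad R(u^*)=-\tfrac18(1,1)^T,\qquad c_0=\tfrac{3}{128}\approx0.0234 .$$

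For the value $c=0.020$, which caused difficulty in the experiments of [1], the solution is therefore a saddle point of $H$.

Next take $f=u^2+u^3$, $g=u$ and $u^*=0$. Then $c_0=1$ and $H=(c-1)u^2-2u^3$. At $c=c_0$ the Hessian is semidefinite, but there is no local minimum. Theorem 2 thus needs $c>c_0$, although theorem 3 allows equality.

Finally take $f=u_1^4+u_1u_2$, $g=u_2$ and $u^*=0$, where the second-order sufficient condition fails. Then $\mu=-u_1$, $c_0=0$ and $H=u_1^4+cu_2^2$. This has a strict minimum for every $c>0$, as theorem 2 asserts. With the constant multiplier $\eta^*=0$ one would instead get $u_1^4+u_1u_2+cu_2^2$, which has a saddle point at the origin for every $c$. The difference is that (1) holds throughout a neighbourhood of $u^*$, and not only at $u^*$.
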